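\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Gap}{\operatorname{Gap}}
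\newcommand{\trans}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rm}{R_{\max}}

\title{Streaming Bellman-ADMM for Reinforcement Learning:\\
Minimax-Optimal KKT Complexity Beyond Fresh Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the sample complexity of finding approximate KKT points in Bellman-constrained policy optimization with a nonsmooth, nonconvex regularizer. After $T$ iterations and $N$ Markov samples, Peng's Bellman-ADMM has expected squared KKT residual $O(T^{-1}+T/N)$, which gives sample complexity $O(\eps^{-2})$. We run the same three updates on a cumulative empirical model and prove the bound $O(T^{-1}+N^{-1})$, which gives $O(\eps^{-1})$. One transition per iteration suffices, the reward noise needs only bounded variance, and the residual tends to zero almost surely under every batch schedule. The coefficient of $N^{-1}$ is explicit. As $N\to\infty$, a lower bound for all algorithms matches it up to an absolute constant, simultaneously in the numbers of states and actions, the horizon, the coverage time, the occupancy scale, the reward range, and the noise level. A new potential lowers the required penalty margin from $\beta\eta_V>60\kappa^2$ to the sharp threshold $\beta\eta_V>2\kappa^2$. It admits every positive penalty if the policy step may depend on the reward range. For unregularized problems with a full-support training distribution, the last iterate attains the optimal sample order in $O(\log(1/\eps))$ iterations, and almost surely the policy is exactly optimal from some iteration on.
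\end{abstract}

\section{Introduction}
Treating the Bellman equation as a constraint lets ADMM handle a difficult policy regularizer separately from policy evaluation. Peng~\cite{peng} showed that this splitting converges without a smooth policy objective, because the resolvent $(I-\gamma P_\pi)^{-1}$ controls the multiplier. In the stochastic version of that method, each iteration estimates the model from a fresh batch and then discards it. The main complexity theorem \cite[Theorem~5.2]{peng} bounds the squared KKT residual at a random companion iterate by
\begin{equation}
\E[\widetilde G_{K+1}]\le\frac AT+\frac BT\sum_{k<T}\frac1{m_k},
\label{eq:old}
\end{equation}
where $m_k$ is the batch size. Accuracy $\eps$ is thus certified with $O(\eps^{-1})$ batches of size $O(\eps^{-1})$. How many samples does the problem itself require?

The answer is $\Theta(\eps^{-1})$. We show that $m_k$ in \eqref{eq:old} can be replaced by the number $N_k=m_0+\dots+m_k$ of all samples seen so far, and that the best possible coefficient is
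\[
B\asymp\tau\,|\cS||\cA|\,\Lambda^2\Bigl(\sigma^2+\frac{\Rm^2}{(1-\gamma)^2}\Bigr).
\]
Here $\tau$ is a coverage time, $\Lambda$ bounds the discounted occupancy of a state, $\sigma^2$ bounds the reward variance, and $\Rm$ bounds the mean reward. Reusing data is a classical idea, and for a single frozen model the order $N^{-1}$ is to be expected. Two things take more work. The coefficient must be sharp although an arbitrary regularizer can correlate the iterates with the estimation error. The method must also converge while the model keeps moving. With one sample per iteration the expected squared model errors are of order $1/k$, so they are not summable as the convergence proof in \cite{peng} requires.

The analysis has three parts. The deterministic part measures the distance of the value and the multiplier from their exact counterparts under the current policy, and derives from it a potential with no memory term. The stochastic part evaluates this potential in the current empirical model. Sample $t$ changes its expectation by only $O(t^{-3/2})$, which is summable. The statistical part bounds the model error uniformly over the directions in which the KKT map tests it, with no extra dimension factor.

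The paper makes four contributions. First, we prove an $O(T^{-1}+N^{-1})$ residual bound and almost sure convergence, for constant batches as small as one and under a second-moment condition (Theorems~\ref{thm:as} and~\ref{thm:main}). The corresponding results of \cite{peng} need $\sum_km_k^{-1}<\infty$ for convergence and fourth moments for the rate. Second, we prove matching lower bounds (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}). Third, we find the exact threshold for a penalty margin that does not involve the rewards (Lemma~\ref{lem:descent} and Proposition~\ref{prop:cycle}). Fourth, for standard policy optimization we obtain last-iterate rates with logarithmically many iterations, and an $O(G)$ performance bound that needs no curvature assumption under full support (Section~\ref{sec:performance}).

Our algorithm uses one piece of information that the algorithm of \cite{peng} does not, namely an upper bound $\Rm$ on the mean rewards. We take the initial point to be deterministic, and we do not treat the biased or increasingly noisy observations of \cite[Theorem~4.8]{peng}.

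\section{Related Work}

\paragraph{Nonconvex ADMM.}
The formulation, the three updates, the sharing of one empirical operator among them, and the value--dual identity are due to Peng~\cite{peng}. Earlier analyses control the multiplier through a smooth block or a fixed linear operator~\cite{hong,gao}. Themelis and Patrinos~\cite{themelis} found tight parameter ranges for linear constraints. For a fixed policy, our value and dual steps form Rockafellar's proximal method of multipliers~\cite{rock}, and Lemma~\ref{lem:dissipation} is the energy identity of that method. The cycle in Proposition~\ref{prop:cycle} was suggested by overflow oscillations in second-order digital filters~\cite{ebert}.

\paragraph{Stochastic constraints and streaming surrogates.}
For smooth problems with stochastic equality constraints, a KKT residual of order $\sqrt\eps$ is reached with $\widetilde O(\eps^{-5/2})$ oracle calls in \cite{alacaoglu} and $O(\eps^{-3/2})$ in \cite{cui}. Those oracle models are more general than ours, since the Bellman constraint depends on a finite table that can be estimated. Hitting times govern optimization over finite Markov chains in \cite{even}. Convex augmented Lagrangian methods with simultaneously learned parameters are studied in \cite{aybat}. The observation that a running empirical surrogate has summable expected drift comes from online dictionary learning~\cite{mairal}, and it was extended to Markov data in \cite{lyu}. Lemma~\ref{lem:drift} adapts it to a primal--dual potential that is nonlinear in the model.

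\paragraph{Model-based learning and policy optimization.}
Plug-in models are minimax optimal up to logarithms for value and policy error~\cite{azar,aky}, also under KL regularization~\cite{liukl}. These results rely on dynamic programming, which is unavailable for a general regularizer, and they do not concern the KKT residual. Last-iterate policy error $\eps$ from about $\eps^{-2}$ Markov samples is known for policy mirror descent~\cite{li} and single-loop actor--critic~\cite{hamza}. Theorem~\ref{thm:last}(b) brings Bellman-ADMM to this order, and we claim no improvement on those works in that metric. Lemma~\ref{lem:gap} combines gradient domination~\cite{agarwal,peng} with the action-gap reasoning behind finite termination of projected policy gradient~\cite{liuppg}.

\begin{table}[t]
\centering\small
\caption{Samples for a KKT residual of order $\sqrt\eps$. The first two rows use general stochastic oracles.}
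\begin{tabular}{@{}lllll@{}}
\toprule
Ref. & Objective & Constraint & Data & Samples\\
\midrule
\cite{alacaoglu} & Smooth & Stochastic equality & Independent & $\widetilde O(\eps^{-5/2})$\\
\cite{cui} & Smooth & Stochastic equality & Independent & $O(\eps^{-3/2})$\\
\cite{peng} & Proper l.s.c. & Bellman & Markov, fourth moment & $O(\eps^{-2})$\\
\textbf{This paper} & Proper l.s.c. & Bellman & Markov, second moment & $\Theta(\eps^{-1})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation and Algorithm}
Consider a finite MDP with transition kernel $P$, mean reward $r$, and discount $\gamma\in(0,1)$. Write $S=|\cS|$, $d=|\cS||\cA|$, $H=(1-\gamma)^{-1}$, and $\Pi=\prod_s\Delta(\cA)$. For $\pi\in\Pi$, let $P_\pi$ and $r_\pi$ be the policy averages of $P$ and $r$, and put $M_\pi=I-\gamma P_\pi$. The problem of \cite{peng} is
\begin{equation}
\min_{\pi\in\Pi,\ V\in\R^S}\ \phi(\pi)+c^\trans V
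\quad\text{subject to}\quad R(\pi,V):=M_\pi V-r_\pi=0.
\label{eq:problem}
\end{equation}
We assume only that $\psi=\phi+\delta_\Pi$ is proper and lower semicontinuous, where $\delta_\Pi$ is the indicator of $\Pi$. Its limiting subdifferential is $\partial\psi$. For $z=(\pi,V,\lambda)$, the augmented Lagrangian is
\[
\cL(z)=\psi(\pi)+c^\trans V+\langle\lambda,R(\pi,V)\rangle+\tfrac\beta2\|R(\pi,V)\|^2 .
\]
The Jacobian $J=D_\pi R$ satisfies $[J(\pi,V)^\trans\lambda]_{s,a}=-\lambda_sQ_V(s,a)$, where $Q_V(s,a)=r(s,a)+\gamma P(\cdot\mid s,a)^\trans V$.

\begin{definition}[Squared KKT residual \cite{peng}]
Let $F(z)=\bigl(J(\pi,V)^\trans\lambda,\ c+M_\pi^\trans\lambda,\ R(\pi,V)\bigr)$ and
\[
G(z)=\dist^2\bigl(-F(z),\ \partial\psi(\pi)\times\{0\}\times\{0\}\bigr).
\]
\end{definition}

For fixed $\pi$, the quantity $\sqrt G$ is $1$-Lipschitz in $F$. The last two components of $F$ vanish at $V^\pi=M_\pi^{-1}r_\pi$ and $\lambda^\pi=-M_\pi^{-\trans}c$. The \emph{occupancy scale} is any number $\Lambda\ge1$ such that
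\begin{equation}
\|M_\pi^{-\trans}|c|\|_\infty\le\Lambda\qquad\text{for all }\pi\in\dom\psi,
\label{eq:Lambda}
\end{equation}
where $|c|$ is taken entrywise. The choice $\Lambda=\max\{1,H\|c\|_1\}$ is always valid.

\subsection{Markov sampling and the cumulative model}
Sampling steps $t=1,2,\dots$ are adapted to a filtration $(\cG_t)_{t\ge0}$. The $\cG_t$-measurable variable $I_t$ is either a state-action pair or a reset. If it is a pair, we observe a next state $S_t'$ and a reward $Y_t$, both $\cG_{t+1}$-measurable.

\begin{assumption}[Coverage time and bounded variance]
\label{ass:sampling}
A bound $\Rm\ge\max\{1,\|r\|_\infty\}$ is known. On $\{I_t=i\}$ and conditionally on $\cG_t$, the state $S_t'$ has law $P(\cdot\mid i)$, and $Y_t$ has mean $r(i)$ and variance at most $\sigma^2$. There is an integer $\tau$ such that, for every pair $i$ and every $t\ge0$,
\[
\Prob\bigl(I_u=i\text{ for some }u\in(t,t+\tau]\ \big|\ \cG_t\bigr)\ge\tfrac12 .
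\]
\end{assumption}

The \emph{reset sampler} of \cite{peng} restarts from a distribution $\rho\ge\rho_{\min}$ with probability $1-\gamma$ at each step, and it plays each action with probability at least $\pi_{\min}$. Two consecutive steps reset to $s$ and then sample $(s,a)$ with conditional probability at least $p=\gamma(1-\gamma)\rho_{\min}\pi_{\min}$. Hence $\tau=2\lceil1/p\rceil$ is valid. A generative model queried cyclically has $\tau=d$. In a communicating MDP, $\pi_{\min}>0$ gives a finite $\tau$ with no resets.

Let $\Theta$ be the compact convex set of models $\theta=(P',r')$ with stochastic rows and $\|r'\|_\infty\le2\Rm$, and let $\theta^\star=(P,r)$. A subscript $\theta$, as in $\cL_\theta$, $F_\theta$, or $V_\theta^\pi$, means evaluation in the model $\theta$. Start from any $\theta_0\in\Theta$ and write $\theta_t=(\widehat P_t,\widehat r_t)$. Let $n_t(i)$ count the steps $u\le t$ with $I_u=i$. If $I_t=i$, set $\alpha_t=1/n_t(i)$ and update only row $i$:
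\begin{equation}
\begin{aligned}
\widehat P_t(\cdot\mid i)&=(1-\alpha_t)\widehat P_{t-1}(\cdot\mid i)+\alpha_t\one\{\cdot=S'_t\},\\
\widehat r_t(i)&=\operatorname{proj}_{[-2\Rm,\,2\Rm]}\bigl((1-\alpha_t)\widehat r_{t-1}(i)+\alpha_tY_t\bigr).
\end{aligned}
\label{eq:model}
\end{equation}
At a reset, $\alpha_t=0$ and $\theta_t=\theta_{t-1}$.

\subsection{Streaming proximal Bellman-ADMM}
Fix deterministic batch sizes $m_k\ge1$, and put $N_k=m_0+\dots+m_k$. Algorithm~\ref{alg} stores one empirical model, as does the method of \cite{peng}. The policy subproblem has a minimizer by compactness, and we fix a measurable selection.

\begin{algorithm}[t]
\caption{Streaming Proximal Bellman-ADMM}
\label{alg}
\begin{algorithmic}[1]
\STATE Choose $z^0=(\pi^0,V^0,\lambda^0)$ with $\pi^0\in\dom\psi$, and $\beta,\eta_\pi,\eta_V>0$
\FOR{$k=0,1,\ldots$}
\STATE Continue the trajectory for $m_k$ steps, apply \eqref{eq:model}, and set $\theta=\theta_{N_k}$
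\STATE $\pi^{k+1}\in\arg\min_\pi\{\cL_\theta(\pi,V^k,\lambda^k)+\frac1{2\eta_\pi}\|\pi-\pi^k\|^2\}$
\STATE $V^{k+1}=\arg\min_V\{\cL_\theta(\pi^{k+1},V,\lambda^k)+\frac1{2\eta_V}\|V-V^k\|^2\}$
\STATE $\lambda^{k+1}=\lambda^k+\beta R_\theta(\pi^{k+1},V^{k+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\kappa$ and $L_M$ satisfy $\|M_\pi^{-1}\|\le\kappa$ and $\|M_{\pi'}-M_\pi\|\le L_M\|\pi'-\pi\|$ on $\Pi$ in the true model. The values $\kappa=\sqrt S H$ and $L_M=\gamma\sqrt{|\cA|}$ are valid in every model. Define
\[
\chi=\frac{\beta\eta_V}{\kappa^2},\qquad L_\lambda=\kappa^2L_M\|c\|,\qquad L_V=2\kappa\sqrt{|\cA|}\,\Rm H .
\]

\begin{assumption}[Algorithmic margins]
\label{ass:margins}
At least one of the following holds:
\begin{gather}
\chi>2\quad\text{and}\quad\beta>\eta_\pi L_\lambda^2\Bigl(4+\frac{16}{(\chi-2)(\chi+4)}\Bigr),\tag{M1}\label{M1}\\
8\eta_\pi\Bigl(1+\frac1\chi\Bigr)\Bigl(\frac{L_\lambda^2}\beta+\frac{L_V^2}{\eta_V}\Bigr)<1.\tag{M2}\label{M2}
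\end{gather}
\end{assumption}

Condition \eqref{M1} follows from $\beta>\max\{4\kappa^2/\eta_V,\,5\eta_\pi L_\lambda^2\}$. It therefore contains the range $\beta>\max\{60\kappa^2/\eta_V,\,30\eta_\pi L_\lambda^2\}$ of \cite[Assumption~3.3]{peng}. Condition \eqref{M2} holds for arbitrary $\beta,\eta_V>0$ once $\eta_\pi$ is small.

Throughout, $C_0$ and $c_0$ are positive absolute constants. The positive constants $A,C,c_1,c_2,\dots$ may depend on $|\cS|,|\cA|,\gamma,c,\Rm,\sigma,\tau,\kappa,L_M,\beta,\eta_\pi,\eta_V,V^0,\lambda^0$. They do not otherwise depend on $(P,r)$, and they never depend on $\phi$, on time indices, or on the batch schedule. The values of $C$ and $C_0$ may differ between occurrences.

\section{Resolvent Dissipation and Lyapunov Descent}
\label{sec:mechanism}

Write $E_t=\widehat P_t-P\in\R^{d\times S}$, $p_t=\|E_t\|_F$, and $e_t=\|\theta_t-\theta^\star\|$. The KKT map tests $E_t$ against values on the right and occupancies on the left. The relevant norms are
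\[
X_t=\max_{\|w\|_\infty\le1}\|E_tw\|,\qquad X_t'=\max_{q\in U}\|E_t^\trans q\|,\qquad
U=\Bigl\{q\in\R^d:\max_{s'}\sum_iq_i^2P(s'\mid i)\le1\Bigr\}.
\]

\begin{lemma}[Cumulative model moments]
\label{lem:moments}
Under Assumption~\ref{ass:sampling}, the following hold for $t\ge1$.
\begin{enumerate}
\item[(a)] $\E\|\widehat r_t-r\|^2\le16\,d\tau\sigma^2/t+Ct^{-2}$.
\item[(b)] $\E[X_t^2+X_t'^2]\le C_0\,d\tau/t+Ct^{-2}$.
\item[(c)] $\E\alpha_t^2\le Ct^{-2}$, $\Prob(p_t>t^{-1/4})\le Ct^{-2}$, and $\E e_t^2\le C/t$. Moreover, $e_t\to0$ almost surely.
\end{enumerate}
\end{lemma}

Part (b) has the order obtained for a single fixed test vector. This is why dependence between the iterates and the data costs only an absolute constant.

A \emph{$\theta$-step} $z\mapsto z^+$ is one execution of lines 4--6 with model $\theta\in\Theta$, from a point with $\pi\in\dom\psi$. Write $\Delta z=z^+-z$, and likewise for each component. The tracking errors before the step, after the policy update, and after the whole step are
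\[
(v,u)=(V-V_\theta^\pi,\lambda-\lambda_\theta^\pi),\quad
(v',u')=(V-V_\theta^{\pi^+},\lambda-\lambda_\theta^{\pi^+}),\quad
(v^+,u^+)=(v'+\Delta V,\ u'+\Delta\lambda).
\]
We measure them in the norm $\|(v,u)\|_*^2=\|v\|^2/(2\eta_V)+\|u\|^2/(2\beta)$.

\begin{lemma}[Resolvent dissipation]
\label{lem:dissipation}
Let $M$ be the Bellman matrix of $\pi^+$ in the model $\theta$. For all $\beta,\eta_\pi,\eta_V>0$,
\begin{gather}
\Delta V=-\eta_VM^\trans u^+,\qquad\Delta\lambda=\beta Mv^+,\label{eq:skew}\\
\|(v',u')\|_*^2-\|(v^+,u^+)\|_*^2=\|(\Delta V,\Delta\lambda)\|_*^2\ge\frac{\beta\eta_V}{\|M^{-1}\|^2}\|(v^+,u^+)\|_*^2.\label{eq:energy}
\end{gather}
There is a compact convex set $Z$ that contains $z^0$ and all points $(\pi,V_\theta^\pi,\lambda_{\theta'}^\pi)$ and is invariant under all $\theta$-steps. Every step from $Z$ satisfies
\begin{equation}
\psi(\pi^+)\le\psi(\pi')+C\|\pi^+-\pi'\|\qquad\text{for all }\pi'\in\Pi.
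\label{eq:compare}
\end{equation}
\end{lemma}

For weights $\omega_1,\omega_2$, define the tracking potential
\[
\Phi_\theta(z)=\cL_\theta(z)+\frac{\omega_1}{2\beta}\|\lambda-\lambda_\theta^\pi\|^2+\frac{\omega_2}{2\eta_V}\|V-V_\theta^\pi\|^2=:\psi(\pi)+h(z,\theta).
\]
The function $h$ is rational and has no pole on $Z\times\Theta$. Its first and second derivatives are therefore bounded there.

\begin{lemma}[Pathwise Lyapunov descent]
\label{lem:descent}
Under Assumption~\ref{ass:margins}, there are constants $\omega_1\ge4$, $\omega_2\ge0$, and $c_1,c_2>0$ such that every $\theta$-step from $Z$, with $\theta=(P',r')$, satisfies
\[
\Phi_\theta(z^+)\le\Phi_\theta(z)-c_1\|\Delta z\|^2+C\,\one\{\|P'-P\|_F>c_2\}.
\]
\end{lemma}

\begin{lemma}[Summable model drift]
\label{lem:drift}
Under Assumption~\ref{ass:sampling}, every $\cG_t$-measurable $z\in Z$ satisfies
$\bigl|\E[h(z,\theta_t)-h(z,\theta_{t-1})]\bigr|\le Ct^{-3/2}$.
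\end{lemma}

These two lemmas pay only for changes of the model. Its distance from the truth enters once, when the residual is evaluated.

\begin{lemma}[Sharp residual transfer]
\label{lem:transfer}
Under Assumption~\ref{ass:sampling}, let
\begin{equation}
B=C_0\,\tau\,|\cS||\cA|\,\Lambda^2\bigl(\sigma^2+\Rm^2H^2\bigr)
\label{eq:B}
\end{equation}
with $C_0$ sufficiently large. There are random variables $\Xi_t\le Ce_t^2$ with $\E\Xi_t\le B/t+Ct^{-3/2}$ such that every $\theta_t$-step from $Z$ satisfies
\[
G(z^+)\le C\|\Delta z\|^2+\Xi_t .
\]
The same bound holds at the companion point $\widetilde z=(\pi^+,V,\lambda+\beta R_{\theta_t}(\pi^+,V))$ of \cite{peng}.
\end{lemma}

\begin{theorem}[Convergence under every batch schedule]
\label{thm:as}
Under Assumptions~\ref{ass:sampling} and~\ref{ass:margins},
\begin{equation}
\sum_{k\ge0}\E\|z^{k+1}-z^k\|^2\le C .
\label{eq:summable}
\end{equation}
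Almost surely, $G(z^k)\to0$ and every accumulation point of $(z^k)$ is a KKT point of \eqref{eq:problem}.
\end{theorem}

The rewards do not appear in \eqref{M1}. No condition with that property can have a threshold below $2$.

\begin{proposition}[The threshold $\chi=2$ is sharp]
\label{prop:cycle}
Let $\beta,\eta_\pi,\eta_V>0$ satisfy $\beta\eta_V<2H^2$. There is a one-state instance with $\kappa=H$ and $L_\lambda=0$ on which the iteration with the exact model has an infeasible orbit of period two.
\end{proposition}

\section{Minimax KKT Complexity}
\label{sec:complexity}

\begin{theorem}[Finite-time squared-KKT complexity]
\label{thm:main}
Let Assumptions~\ref{ass:sampling} and~\ref{ass:margins} hold, and let $B$ be given by \eqref{eq:B}. For every batch schedule there are numbers $a_k\ge0$ with $\sum_{k\ge0}a_k\le A$ such that
\[
\E[G(z^{k+1})]\le a_k+\frac B{N_k}\qquad\text{for every }k\ge0 .
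\]
The companion iterates satisfy the same inequality.
\end{theorem}

Averaging over $k<T$ gives \eqref{eq:old} with $N_k$ in place of $m_k$.

\begin{corollary}[Iteration and Markov sample complexity]
\label{cor:complexity}
Let $m_k=m\ge1$ and $N=mT$. If $K$ is uniform on $\{\lfloor T/2\rfloor,\dots,T-1\}$ and independent of the run, then
\[
\E[G(z^{K+1})]\le\frac{2A}T+\frac{2B}N .
\]
Thus $T=O(\eps^{-1})$ and $N=O(\eps^{-1})$ suffice for squared residual $\eps$. For a fixed instance and fixed $m$, including $m=1$, we have $\limsup_{T\to\infty}N\,\E[G(z^{K+1})]\le2B$.
\end{corollary}

For the unsquared residual, the sample complexity improves from $O(\eps^{-4})$ to $O(\eps^{-2})$.

\begin{remark}[Fresh batches have a noise floor]
The term $m_k^{-1}$ in \eqref{eq:old} cannot be removed by a better analysis of the fresh-batch method. With one state and one action, $V^{k+1}$ equals a function of the past plus a fixed positive multiple of the batch reward estimate. Under reset sampling with Gaussian noise, that estimate has conditional variance at least $\gamma\sigma^2/m_k$. The expected squared Bellman residual is therefore at least of order $m_k^{-1}$.
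\end{remark}

For the lower bounds, an \emph{algorithm} is any randomized procedure that knows $\phi$ and $c$, takes $N$ sampling steps, and returns a point $\widehat z$. It may choose its actions adaptively in the reset sampler, or its pairs adaptively in a generative model. Its computation is unrestricted.

\begin{theorem}[Lower bounds for all algorithms]
\label{thm:lower}
Let the reward noise be independent $\mathcal N(0,\sigma^2)$.
\begin{enumerate}
\item[(a)] Fix any $\phi$, $c$, and $P$, and let $N\ge\sigma^2/(4\Rm^2)$. For every algorithm there is $r$ with $\|r\|_\infty\le\Rm$ such that $\E G(\widehat z)\ge S\sigma^2/(16N)$.
\item[(b)] Let $|\cS|,|\cA|\ge3$, $\gamma\ge1/2$, $\Rm\ge1$, $\Lambda\ge1$, $\sigma\ge0$, and $0<\rho_{\min}\le1/S$. Put $\tau=2\lceil|\cA|H/(\gamma\rho_{\min})\rceil$ for reset sampling and $\tau=d$ for a generative model. There are a convex $\phi$, a vector $c$, and a reset distribution $\rho\ge\rho_{\min}$ with the following property. For all sufficiently large $N$ and every algorithm, some model satisfying $\|r\|_\infty\le\Rm$ and \eqref{eq:Lambda} has
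\[
\E G(\widehat z)\ge c_0\,\frac{\tau\,|\cS||\cA|\,\Lambda^2(\sigma^2+\Rm^2H^2)}N .
\]
\end{enumerate}
\end{theorem}

Part (a) shows that the order $N^{-1}$ is optimal for every regularizer, including $\phi\equiv0$. The values of $\tau$ in part (b) are those attained by uniform actions and by cyclic queries.

\begin{corollary}[Minimax rate]
\label{cor:minimax}
Fix the parameters in Theorem~\ref{thm:lower}(b). Let $\mathfrak R_N$ be the infimum over algorithms of the worst-case value of $\E G(\widehat z)$ over all instances of \eqref{eq:problem} obeying the bounds $\Rm,\Lambda,\sigma,\rho_{\min}$. For all sufficiently large $N$, up to absolute constants,
\[
\mathfrak R_N\asymp\frac{\Lambda^2(\sigma^2+\Rm^2H^2)}{N}\times
\begin{cases}
|\cS||\cA|^2H/\rho_{\min}&\text{under reset sampling,}\\
|\cS|^2|\cA|^2&\text{with a generative model.}
\end{cases}
\]
\end{corollary}

We have not optimized $A$ or the sample size at which the leading term dominates. We also do not claim that the iteration count is optimal for general $\phi$.

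\section{From KKT Residual to Exact Policy Optimality}
\label{sec:performance}
In this section $\phi\equiv0$ and $c=-\mu$, where $\mu$ is a distribution with $\mu_{\min}=\min_s\mu(s)>0$. Let $V^\star$ and $Q^\star$ be the optimal value and action-value functions, and put $\Gap(\pi)=\mu^\trans(V^\star-V^\pi)$. Let $\Delta_\star$ be the smallest positive value of $V^\star(s)-Q^\star(s,a)$, with $\Delta_\star=\infty$ if there is none. Optimal actions need not be unique.

\begin{lemma}[A small residual forces optimality]
\label{lem:gap}
Every $z\in Z$ satisfies $\Gap(\pi)\le C\sqrt{G(z)}$. If $\pi$ is not optimal, then $\Delta_\star\le C\sqrt{G(z)}$. Consequently $\Gap(\pi)\le CG(z)/\Delta_\star$.
\end{lemma}

Under full support, the $O(G)$ conversion of \cite[Theorem~6.8]{peng} therefore holds without the quadratic Bellman-improvement assumption made there.

\begin{theorem}[Last-iterate guarantees]
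\label{thm:last}
Let Assumptions~\ref{ass:sampling} and~\ref{ass:margins} hold, with $m_k=m\ge1$ and $N=mT$.
\begin{enumerate}
\item[(a)] There are $C_\star<\infty$ and $q_\star\in(0,1)$, which may also depend on $\Delta_\star$, such that
\[
\E G(z^T)+\E\Gap(\pi^T)+\Prob(\pi^T\text{ is not optimal})\le C_\star\bigl(q_\star^T+N^{-1}\bigr).
\]
Hence $T=O(\log(1/\eps))$ and $N=O(\eps^{-1})$ suffice for accuracy $\eps$.
\item[(b)] With a constant independent of $\Delta_\star$, we have $\E\Gap(\pi^T)\le C(T^{-1}+N^{-1/2})$.
\item[(c)] Almost surely, $\pi^k$ is optimal for all sufficiently large $k$.
\end{enumerate}
\end{theorem}

For comparison, \cite[Section~6]{peng} gives an expected gap $O(N^{-1/4})$ at a random iterate, and $O(N^{-1/2})$ under the additional curvature assumption.

\section{Extensions to Other Discounted Operators}
The tabular structure is needed for the explicit value of $B$. The rate itself needs only smoothness and invertibility.

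\begin{proposition}[General invertible operators]
\label{prop:general}
Replace $\Pi$ by a compact convex set $\mathcal X$ and the constraint by $M(x,\theta^\star)V=r(x,\theta^\star)$. Suppose that $M$ and $r$ are $C^2$ near $\mathcal X\times\Theta$ and that $\|M^{-1}\|\le\kappa$ on $\mathcal X\times\Theta$. Let $L_V$ and $L_\lambda$ be Lipschitz constants in $x$ of $M^{-1}r$ and $M^{-\trans}c$, uniform over $\Theta$. Then Theorems~\ref{thm:as} and~\ref{thm:main} and Corollary~\ref{cor:complexity} hold with some finite $A$ and $B$ independent of the batch schedule.
\end{proposition}

With exact policy steps, this covers $C^2$ policy parameterizations on compact convex sets. It also covers their occupancy formulation with known rewards, whose operator is invertible in every stochastic model \cite[Section~7]{peng}.

\section{Conclusion}
Bellman-ADMM becomes statistically optimal once it keeps its data. The resolvent dissipates the value and multiplier tracking errors, the drift of the cumulative model is summable, and the remaining residual has the order that every algorithm must incur. Finding the smallest sample size at which the minimax constant applies, and reaching that constant without storing a transition table, remain open.

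\appendix
\section{Proof Map and Conventions}
Appendix~\ref{app:model} proves the statistical estimates and uses no optimization. Appendix~\ref{app:descent} proves the pathwise estimates and uses no probability. Appendix~\ref{app:kkt} joins them through the drift and transfer lemmas. Appendix~\ref{app:lower} proves the lower bounds, and Appendix~\ref{app:performance} treats policy performance.

Unmarked norms are Euclidean for vectors and models, and spectral for matrices. In every model of $\Theta$, the Neumann series shows that $M_\pi^{-1}$ is entrywise nonnegative with row sums $H$. Hence $\|M_\pi^{-1}\|\le\sqrt SH$, and all values and action values are at most $2\Rm H$ in magnitude.

We use two facts on limiting subgradients \cite[Chapters 8 and 10]{rw}. If $\pi$ minimizes $\psi+f$ with $f$ smooth, then $-\nabla f(\pi)\in\partial\psi(\pi)$. If $\pi_j\to\pi$, $\psi(\pi_j)\to\psi(\pi)$, and $g_j\in\partial\psi(\pi_j)$ converges to $g$, then $g\in\partial\psi(\pi)$.

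\section{Cumulative Empirical-Model Bounds}
\label{app:model}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Divide time into blocks of length $\tau$. Each block visits $i$ with conditional probability at least $1/2$, so $\E\,2^{-n_t(i)}\le(3/4)^{\lfloor t/\tau\rfloor}$. Let $\cE_t$ be the event that $n_t(i)\ge t/(4\tau)$ for every $i$. Markov's inequality gives
\begin{equation}
\Prob(\cE_t^c)\le d\,2^{t/(4\tau)}(3/4)^{t/\tau-1}\le\tfrac43\,d\exp(-t/(9\tau)).
\label{eq:visits}
\end{equation}
In particular, every pair is almost surely visited infinitely often. All quantities estimated in the lemma are bounded, so $\cE_t^c$ contributes at most $Ct^{-2}$ to each expectation.

\textbf{Part (a): reward rows.}
Fix $i$ and a real number $m>0$. Write $n_u=n_u(i)$ and $x_u=\widehat r_u(i)-r(i)$. Projection does not increase the distance to $r(i)$. At a visit to $i$ we therefore have
$|n_ux_u|\le|n_{u-1}x_{u-1}+Y_u-r(i)|$, and hence
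$\E[n_u^2x_u^2\mid\cG_u]\le n_{u-1}^2x_{u-1}^2+\sigma^2$.
Since $n_u$ is $\cG_u$-measurable and nondecreasing,
\begin{equation}
\frac{n_u^2x_u^2}{(n_u+m)^2}+\sigma^2\sum_{n>n_u}\frac1{(n+m)^2}
\label{eq:super}
\end{equation}
is a nonnegative supermartingale for $(\cG_{u+1})_{u\ge0}$. Its initial value is at most $\sigma^2/m$. Take $m=t/(4\tau)$. On $\cE_t$, the first term at $u=t$ is at least $x_t^2/4$. Thus $\E[x_t^2\one_{\cE_t}]\le16\tau\sigma^2/t$. Summing over $i$ proves (a).

\textbf{Part (b): transition rows.}
Let $S'_{i,n}$ be the next state at the $n$th visit to $i$. These variables are independent with laws $P(\cdot\mid i)$, despite adaptive sampling. To see this, take functions $f_{i,n}\ge0$ of mean one under $P(\cdot\mid i)$, all but finitely many identically one. The product of $f_{i,n}(S'_{i,n})$ over the visits made by time $t$ is a bounded martingale of mean one. Letting $t\to\infty$ gives $\E\prod f_{i,n}(S'_{i,n})=1$, and normalized indicators identify the joint law.

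Let $X$ be either $X_t$ or $X'_t$. Then $X=\max q^\trans E_tw$ over $(q,w)\in K_1\times K_2$. For $X_t$, the sets are the Euclidean unit ball and the unit cube. For $X_t'$, they are $U$ and the Euclidean unit ball. Summing the constraints of $U$ over $s'$ gives $\|q\|^2\le S$ on $U$. In both cases $K_1$ and $K_2$ are unit balls of norms, and
\[
\sum_{i,s'}q_i^2P(s'\mid i)w_{s'}^2\le1,\qquad|q_iw_{s'}|\le\sqrt S .
\]
Fix $(q,w)$. Put $\xi_{i,n}=q_i\bigl(w(S'_{i,n})-P(\cdot\mid i)^\trans w\bigr)$ and $\bar\xi_{i,n}=n^{-1}\sum_{j\le n}\xi_{i,j}$. The variables $\xi_{i,n}$ are centered and bounded by $2\sqrt S$, and their variances $\nu_i$ satisfy $\sum_i\nu_i\le1$.

Let $m=\lceil t/(4\tau)\rceil$. We may assume $m\ge4Sd$, because $Ct^{-2}$ absorbs the remaining values of $t$. Visited rows of $\widehat P_t$ are empirical frequencies, so on $\cE_t$,
\[
q^\trans E_tw=\sum_i\bar\xi_{i,n_t(i)}\le\sum_i\sup_{n\ge m}\bar\xi_{i,n}.
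\]
Set $y=\sqrt{dm}$, so that $|y\xi_{i,n}/m|\le1$. Sample means form a reverse martingale. Apply Doob's $L^2$ inequality to $\exp(y\bar\xi_{i,n}/2)$, and then use $\exp x\le1+x+x^2$ for $|x|\le1$. This gives
\[
\E\exp\Bigl(y\sup_{n\ge m}\bar\xi_{i,n}\Bigr)\le4\,\E\exp(y\bar\xi_{i,m})\le4\exp(y^2\nu_i/m)=4\exp(d\nu_i).
\]
Independence across $i$ yields $\E[\exp(y\,q^\trans E_tw)\one_{\cE_t}]\le4^d\exp(d)$.

By volume comparison, the unit ball of a norm on $\R^n$ contains a $1/2$-net in that norm with at most $5^n$ points. The maximum of a linear form on the ball is at most twice its maximum on the net. Applying this to $K_1$ and $K_2$ gives
\[
\E[\exp(yX/4)\one_{\cE_t}]\le5^{2d}4^d\exp(d)\le\exp(6d).
\]
For $x\ge0$ we have $x^2\le72d^2+2(x-6d)_+^2\le72d^2+4\exp(x-6d)$. Taking $x=yX/4$ shows that
\[
\E[X^2\one_{\cE_t}]\le\frac{16\cdot76\,d^2}{dm}\le\frac{4864\,d\tau}t .
\]

\textbf{Part (c): tails and consistency.}
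On $\cE_t$ we have $\alpha_t\le4\tau/t$, which proves the first bound. For each $(i,s')$, the process $n_t(i)E_t(i,s')$ is a martingale with increments in $[-1,1]$. If $\cE_t$ holds and $p_t>t^{-1/4}$, one of these martingales exceeds $t^{3/4}/(4\tau\sqrt{dS})$ in magnitude. By Azuma's inequality this has probability at most $C\exp(-\sqrt t/C)$. Together with \eqref{eq:visits}, this proves the second bound. Each column of $E_t$ has norm at most $X_t$, so (a) and (b) give $\E e_t^2\le C/t$.

The Borel--Cantelli lemma gives $p_t\to0$ almost surely. With $m=1$, the supermartingale \eqref{eq:super} converges almost surely. Since $n_u\to\infty$, so does $x_u^2$. Its limit is zero by Fatou's lemma and (a).
\end{proof}

\paragraph{Role.}
Parts (a) and (b) determine $B$. Part (c) controls the terms that are absorbed into $A$.

\section{Dissipation, Descent, and the Penalty Threshold}
\label{app:descent}

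\begin{proof}[Proof of Lemma~\ref{lem:dissipation}]
The value optimality condition and the dual update give the value--dual identity $c+M^\trans\lambda^++\eta_V^{-1}\Delta V=0$ of \cite{peng}. Since $c=-M^\trans\lambda_\theta^{\pi^+}$, this is the first relation in \eqref{eq:skew}. The second is the dual update, because $R_\theta(\pi^+,V^+)=Mv^+$.

Expand the squared norm of $(v',u')=(v^+,u^+)-(\Delta V,\Delta\lambda)$. The cross term is
\[
-\eta_V^{-1}\langle v^+,\Delta V\rangle-\beta^{-1}\langle u^+,\Delta\lambda\rangle=\langle v^+,M^\trans u^+\rangle-\langle u^+,Mv^+\rangle=0 .
\]
This proves the equality in \eqref{eq:energy}. The inequality follows from
$\|(\Delta V,\Delta\lambda)\|_*^2=\frac{\eta_V}2\|M^\trans u^+\|^2+\frac\beta2\|Mv^+\|^2$.

Consequently $\|(v^+,u^+)\|_*\le q_0\|(v',u')\|_*$, where $q_0=(1+\beta\eta_V/(SH^2))^{-1/2}<1$. Let $C_1$ bound $\|(V_\theta^\pi,\lambda_{\theta'}^\pi)\|_*$ over $\Pi\times\Theta\times\Theta$. Then $\|(V^+,\lambda^+)\|_*\le q_0\|(V,\lambda)\|_*+2C_1$. We take $Z$ to be the product of $\Pi$ and the $\|\cdot\|_*$-ball of radius $\max\{\|(V^0,\lambda^0)\|_*,\,2C_1/(1-q_0)\}$.

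The smooth part of the policy subproblem, including its proximal term, is $C$-Lipschitz on $\Pi$, uniformly over $Z\times\Theta$. Comparing the minimizer $\pi^+$ with $\pi'$ gives \eqref{eq:compare}.
\end{proof}

\paragraph{Role.}
Deterministic boundedness replaces the fourth-moment estimates of \cite{peng}. Inequality \eqref{eq:compare} makes all later constants independent of $\phi$.

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
If $\|P'-P\|_F\le c_2$, the resolvent identity bounds the inverse Bellman matrices of $\theta$ by $\kappa+SH^2c_2$. The Bellman matrices of $\theta$ are also $(L_M+c_2)$-Lipschitz in $\pi$. The margins are strict, so for small $c_2$ they remain valid with these enlarged constants. Fix such a $c_2$, and let $\kappa,L_M,\chi,L_\lambda,L_V$ denote the corresponding values in this proof.

If $\|P'-P\|_F>c_2$, the claim follows from \eqref{eq:compare} with $\pi'=\pi$ and the boundedness of $h$ and $Z$. Assume now that $\|P'-P\|_F\le c_2$, and drop the subscript $\theta$.

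The resolvent identity gives $\|u'-u\|\le L_\lambda\|\Delta\pi\|$. Also $M(v'-v)=R(\pi^+,V^\pi)$, whose entry at $s$ is $-\sum_a\Delta\pi(a\mid s)Q_{V^\pi}(s,a)$. Hence $\|v'-v\|\le L_V\|\Delta\pi\|$. The policy step satisfies
\begin{equation}
\cL(\pi^+,V,\lambda)\le\cL(z)-\frac1{2\eta_\pi}\|\Delta\pi\|^2 .
\label{eq:policy}
\end{equation}
From $c^\trans V=c^\trans V^\pi-\langle\lambda^\pi,R(\pi,V)\rangle$ we obtain the identity
\begin{equation}
\cL(z)=\psi(\pi)+c^\trans V^\pi+\frac1{2\beta}\bigl(\|u+\beta R(\pi,V)\|^2-\|u\|^2\bigr).
\label{eq:reduced}
\end{equation}

\textbf{Part (a): condition \eqref{M1}.}
Put $g=(\chi-2)(\chi+4)=(1+\chi)^2-9>0$. By \eqref{eq:skew},
\[
u'+\beta Mv'=(I+\beta\eta_VMM^\trans)u^+,\qquad u^++\beta Mv^+=2u^+-u' .
\]
The first vector has norm at least $(1+\chi)\|u^+\|$. The second has squared norm at most $6\|u^+\|^2+3\|u'\|^2$. Applying \eqref{eq:reduced} at $z^+$ and at $(\pi^+,V,\lambda)$ therefore gives
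\[
2\beta\bigl(\cL(z^+)-\cL(\pi^+,V,\lambda)\bigr)\le-(4+g)\|u^+\|^2+4\|u'\|^2 .
\]
By \eqref{M1}, there is $x\in(0,g)$ with $\beta>\eta_\pi L_\lambda^2(4+16/x)$. Young's inequality gives
$4\|u'\|^2\le(4+x)\|u\|^2+(4+16/x)L_\lambda^2\|\Delta\pi\|^2$.
Choose $\omega_1=4+(x+g)/2$ and $\omega_2=0$. Together with \eqref{eq:policy}, these bounds yield
\[
2\beta\bigl(\Phi(z^+)-\Phi(z)\bigr)\le-\Bigl(\frac\beta{\eta_\pi}-\Bigl(4+\frac{16}x\Bigr)L_\lambda^2\Bigr)\|\Delta\pi\|^2-\frac{g-x}2\bigl(\|u\|^2+\|u^+\|^2\bigr).
\]
The claim follows because $\|\Delta V\|\le C\|u^+\|$ and $\|\Delta\lambda\|\le\|u^+\|+\|u\|+L_\lambda\|\Delta\pi\|$.

\textbf{Part (b): condition \eqref{M2}.}
Choose $\omega_1=\omega_2=4$. Let $W,W',W^+$ be the squared $\|\cdot\|_*$-norms of the three tracking errors. Put $D=\|(\Delta V,\Delta\lambda)\|_*$ and $\ell^2=L_\lambda^2/(2\beta)+L_V^2/(2\eta_V)$. By \eqref{eq:energy}, $W^+=W'-D^2$ and $W'\le(1+1/\chi)D^2$. Convexity of the squared norm gives $W'-W\le2\ell\sqrt{W'}\|\Delta\pi\|$. The value step does not increase $\cL$, and the dual step increases it by $\|\Delta\lambda\|^2/\beta\le2D^2$. Hence
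\[
\Phi(z^+)-\Phi(z)\le-\frac1{2\eta_\pi}\|\Delta\pi\|^2-2D^2+8\ell\sqrt{1+1/\chi}\,D\|\Delta\pi\| .
\]
This quadratic form is negative definite when $16\eta_\pi\ell^2(1+1/\chi)<1$, which is \eqref{M2}.
\end{proof}

\paragraph{Role.}
The margins enter the convergence proofs only through this lemma.

\begin{proof}[Proof of Proposition~\ref{prop:cycle}]
Take one state, $c=0$, and two actions with rewards $b$ and $-b$, where $b>0$. Let $\phi$ be the indicator of the two deterministic policies. Then $M_\pi=1-\gamma$ and $\chi=\beta\eta_V(1-\gamma)^2<2$. Start from the action with reward $b$ and from
\[
(1-\gamma)V=\frac{\chi b}{4+\chi},\qquad\lambda=-\frac{2\beta b}{4+\chi}.
\]
Up to a constant, the policy objective at $\pi'$ is $\frac\beta2(w-r_{\pi'})^2+\frac1{2\eta_\pi}\|\pi'-\pi\|^2$, where $w=(1-\gamma)V+\lambda/\beta=b(\chi-2)/(4+\chi)$. Switching actions changes it by
\[
2\beta bw+\frac1{\eta_\pi}=\frac1{\eta_\pi}-\frac{2\beta b^2(2-\chi)}{4+\chi},
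\]
which is negative for large $b$. The policy then switches. The value and dual updates are the unique solution of
$V^+-V=-\eta_V(1-\gamma)\lambda^+$ and $\lambda^+-\lambda=\beta((1-\gamma)V^++b)$.
Substitution shows that $(V^+,\lambda^+)=(-V,-\lambda)$. By symmetry, the next step returns to the initial point. The Bellman residual has magnitude $4b/(4+\chi)$ at both points.
\end{proof}

\section{Model Drift, Residual Transfer, and KKT Complexity}
\label{app:kkt}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Let $\zeta_t$ be the model increment in \eqref{eq:model} before projection. Since $\alpha_t$ is $\cG_t$-measurable, Assumption~\ref{ass:sampling} gives
\[
\|\E[\zeta_t\mid\cG_t]\|\le\alpha_te_{t-1},\qquad\E[\|\zeta_t\|^2\mid\cG_t]\le C\alpha_t^2 .
\]
Both $\theta_t-\theta_{t-1}$ and the correction $\theta_t-\theta_{t-1}-\zeta_t$ have norm at most $\|\zeta_t\|$. If the correction is nonzero, then $|\widehat r_t(I_t)|=2\Rm$, so $e_t\ge\Rm\ge1$. Its norm is therefore always at most $\|\zeta_t\|e_t$. Taylor's theorem on $\Theta$ gives
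\[
\bigl|h(z,\theta_t)-h(z,\theta_{t-1})-\langle\nabla_\theta h(z,\theta_{t-1}),\zeta_t\rangle\bigr|\le C\|\zeta_t\|e_t+C\|\zeta_t\|^2 .
\]
The gradient is bounded and $\cG_t$-measurable. Hence
\[
\bigl|\E[h(z,\theta_t)-h(z,\theta_{t-1})]\bigr|\le C\,\E\bigl[\alpha_te_{t-1}+\|\zeta_t\|e_t+\|\zeta_t\|^2\bigr].
\]
Cauchy--Schwarz and Lemma~\ref{lem:moments}(c) bound the right side by $Ct^{-3/2}$.
\end{proof}

\paragraph{Role.}
This estimate replaces square summability of the model errors.

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Write $\theta=\theta_t$.

\textbf{Part (a): empirical residual.}
The companion multiplier is $\widetilde\lambda=\lambda^+-\beta M\Delta V$, so $\|\widetilde z-z^+\|\le C\|\Delta z\|$. Policy optimality gives
\[
-J_\theta(\pi^+,V)^\trans\widetilde\lambda-\eta_\pi^{-1}\Delta\pi\in\partial\psi(\pi^+).
\]
The last two components of $F_\theta(z^+)$ are $-\Delta V/\eta_V$ and $\Delta\lambda/\beta$. Since $F_\theta$ is Lipschitz on bounded sets, uniformly in $\theta$, we get $\sqrt{G_\theta(z^+)}\le C\|\Delta z\|$. With $\cD=F_\theta-F$, it follows that
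\begin{equation}
\max\bigl\{\sqrt{G(z^+)},\sqrt{G(\widetilde z)}\bigr\}\le C\|\Delta z\|+\|\cD(z^+)\| .
\label{eq:crude}
\end{equation}

\textbf{Part (b): a reference point.}
Let $\bar z=(\pi^+,\bar V,\bar\lambda)$, where $\bar V=V_\theta^{\pi^+}$ is the empirical value and $\bar\lambda=\lambda^{\pi^+}$ is the true multiplier. By \eqref{eq:skew} and the resolvent identity, $\|z^+-\bar z\|\le C(\|\Delta z\|+p_t)$. The map $F_\theta(z)$ is affine in $\theta$ and polynomial in $z$, so $\cD$ is $Ce_t$-Lipschitz on $Z$. As $e_t$ is bounded,
\[
\|\cD(z^+)\|\le\|\cD(\bar z)\|+C\|\Delta z\|+Ce_tp_t .
\]

\textbf{Part (c): the leading term.}
Put $g=\widehat r_t-r+\gamma E_t\bar V$ and $q_{s,a}=\gamma\bar\lambda_s\pi^+(a\mid s)$. The three components of $-\cD(\bar z)$ are
\[
(\bar\lambda_sg_{s,a})_{s,a},\qquad E_t^\trans q,\qquad\Bigl(\sum_a\pi^+(a\mid s)g_{s,a}\Bigr)_s .
\]
We have $\|g\|\le\|\widehat r_t-r\|+2\Rm HX_t$. In the true model, let $\ell=M_{\pi^+}^{-\trans}|c|$. Since $\pi^+\in\dom\psi$, we have $|\bar\lambda|\le\ell\le\Lambda$ entrywise. The first and third components thus have norms at most $\Lambda\|g\|$ and $\|g\|$. For every $s'$, the flow equation $\gamma P_{\pi^+}^\trans\ell=\ell-|c|$ gives
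\[
\sum_{s,a}q_{s,a}^2P(s'\mid s,a)\le\Lambda\gamma\sum_s\ell_sP_{\pi^+}(s,s')\le\Lambda\ell_{s'}\le\Lambda^2 .
\]
So $q\in\Lambda U$ and $\|E_t^\trans q\|\le\Lambda X'_t$. Therefore $\|\cD(\bar z)\|^2\le\Lambda^2(2\|g\|^2+X_t'^2)$. Squaring \eqref{eq:crude} now proves the pathwise claim with
\[
\Xi_t=48\Lambda^2\bigl(\|\widehat r_t-r\|^2+\Rm^2H^2X_t^2+X_t'^2\bigr)+Ce_t^2p_t^2 .
\]
In this definition we use the smallest admissible $\Lambda$, which is at most $\max\{1,H\|c\|_1\}$. Then $\Xi_t\le Ce_t^2$. By Lemma~\ref{lem:moments}(c),
\[
\E[e_t^2p_t^2]\le t^{-1/2}\E e_t^2+C\,\Prob(p_t>t^{-1/4})\le Ct^{-3/2}.
\]
Parts (a) and (b) of that lemma and $\Rm H\ge1$ give $\E\Xi_t\le B/t+Ct^{-3/2}$.
\end{proof}

\paragraph{Role.}
Passing to $\bar z$ removes the algorithmic parameters from the leading term. The flow equation removes a dimension factor from the value-stationarity component.

\begin{proof}[Proof of Theorem~\ref{thm:as}]
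For $k\ge1$, put $f_k=\E[\Phi_{\theta_{N_{k-1}}}(z^k)]-\min\psi$. By \eqref{eq:compare} and boundedness of $h$, we have $|f_k|\le C$. The iterate $z^k$ is $\cG_t$-measurable for every $t>N_{k-1}$. Apply Lemma~\ref{lem:drift} to each sample of batch $k$, and then apply Lemma~\ref{lem:descent} to step $k$:
\[
f_{k+1}\le f_k-c_1\E\|z^{k+1}-z^k\|^2+C\sum_{N_{k-1}<t\le N_k}t^{-3/2}+C\,\Prob(p_{N_k}>c_2).
\]
Lemma~\ref{lem:moments}(c) bounds the last probability by $CN_k^{-2}\le C(k+1)^{-2}$. Summing over $k\ge1$ and using $\|z^1-z^0\|\le C$ proves \eqref{eq:summable}.

Hence $z^{k+1}-z^k\to0$ almost surely. Also $\Xi_{N_k}\le Ce_{N_k}^2\to0$ almost surely, so Lemma~\ref{lem:transfer} gives $G(z^k)\to0$.

For accumulation points we argue as in \cite{peng}. Let $z^{k_j}\to z^\infty$. The values $\psi(\pi^{k_j})$ are bounded above, so $\psi(\pi^\infty)<\infty$. Inequality \eqref{eq:compare} with $\pi'=\pi^\infty$ and lower semicontinuity give $\psi(\pi^{k_j})\to\psi(\pi^\infty)$. Continuity of $F$ and closedness of $\partial\psi$ along this sequence yield $G(z^\infty)=0$.
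\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:complexity}]
Take expectations in Lemma~\ref{lem:transfer} with $t=N_k$, and set $a_k=C\,\E\|z^{k+1}-z^k\|^2+CN_k^{-3/2}$. By \eqref{eq:summable} and $N_k\ge k+1$, we have $\sum_ka_k\le A$. This proves the theorem.

In the corollary, $K$ ranges over at least $T/2$ indices, each with $N_k\ge N/2$. Hence
\[
\E[G(z^{K+1})]\le\frac2T\sum_{k\ge\lfloor T/2\rfloor}a_k+\frac{2B}N .
\]
The sum is at most $A$. For a fixed instance and fixed $m$, it is the tail of one convergent series and tends to zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Constants may now depend on the maps $M$ and $r$. Lemma~\ref{lem:moments} is unchanged. The proof of Lemma~\ref{lem:dissipation} applies with $\kappa$ in place of $\sqrt SH$. The proof of Lemma~\ref{lem:descent} uses only that lemma and the bounds $\kappa,L_\lambda,L_V$. These now hold on all of $\Theta$, so no indicator term is needed. The function $h$ is $C^2$, which is all that Lemma~\ref{lem:drift} uses. The map $F_\theta(z)$ is $C^1$ in $(z,\theta)$, so \eqref{eq:crude} holds with $\|\cD(z^+)\|\le Ce_t$. Thus Lemma~\ref{lem:transfer} holds with $\Xi_t=Ce_t^2$ and some finite $B$. The two preceding proofs use nothing else.
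\end{proof}

\section{Lower Bounds and the Minimax Rate}
\label{app:lower}
We use the two-point and hypercube methods of Le Cam and Assouad \cite[Chapter~2]{tsybakov}. For any test between two laws, the two error probabilities sum to at least $1-\mathrm{TV}$, and Pinsker's inequality gives $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. By the chain rule, the divergence between two transcripts of an adaptive algorithm is the sum over pairs of the expected number of visits, under the first law, times the divergence of one observation. Resets and internal randomness contribute nothing.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Assume $\sigma>0$, and consider $r\equiv\delta$ and $r\equiv-\delta$ with $\delta=\sigma/(2\sqrt N)\le\Rm$. The divergence is at most $2N\delta^2/\sigma^2=1/2$. Every estimate of the sign of $r$ is therefore wrong with probability at least $1/4$ in one of the two models. Use the sign of $\one^\trans M_\pi V$ at the output. When it is wrong, the entries of $R(\pi,V)$ have a mean of magnitude at least $\delta$, so $G\ge S\delta^2$. In that model $\E G\ge S\delta^2/4=S\sigma^2/(16N)$.
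\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
\textbf{Step 1: the instances.}
Two states $s_+$ and $s_-$ are absorbing under all actions, with rewards $\Rm$ and $-\Rm$. Call the other states ordinary. At each ordinary state, form $\lfloor(|\cA|-1)/2\rfloor$ disjoint couples of \emph{exit} actions. Every remaining action stays in place with reward zero. Index the couples over all ordinary states by $j=1,\dots,D$, and note that $D\ge d/12$.

Fix $\varsigma\in\{-1,1\}^D$ and $\delta\in(0,1/2]$ with $\sigma\delta\le\Rm$. Suppose couple $j$ consists of the actions $b,b'$ at state $s$. Action $b$ has mean reward $\varsigma_j\sigma\delta$ and moves to $s_\pm$ with probability $(1\pm\varsigma_j\delta)/2$. Action $b'$ is defined in the same way with $-\varsigma_j$. For every $V$,
\begin{equation}
Q_V(s,b)-Q_V(s,b')=\varsigma_j\delta\bigl(2\sigma+\gamma(V_{s_+}-V_{s_-})\bigr).
\label{eq:Qdiff}
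\end{equation}
Let $x_s$ be the total probability that $\pi$ gives to exit actions at $s$. Define
\[
\phi(\pi)=-\sum_{s\text{ ordinary}}\Bigl(\log\Bigl(\frac{1-\gamma}S-x_s\Bigr)+\sum_{b\text{ exit}}\log\pi(b\mid s)\Bigr),
\]
with value $+\infty$ unless all arguments are positive. Then $\psi$ is proper, convex, and lower semicontinuous. Put $c_s=-(1-\gamma)\Lambda$ at ordinary states and $c_{s_\pm}=0$. Let $\rho=\rho_{\min}$ at ordinary states, and split the remaining mass equally between $s_+$ and $s_-$.

For $\pi\in\dom\psi$ and $\ell=M_\pi^{-\trans}|c|$, each ordinary state has $\ell_s=(1-\gamma)\Lambda/(1-\gamma+\gamma x_s)\le\Lambda$. Also $\ell_{s_\pm}\le H\sum_{s\text{ ordinary}}\ell_sx_s\le\Lambda$. So \eqref{eq:Lambda} holds for every $\varsigma$.

\textbf{Step 2: a small residual reveals the signs.}
Outside $\dom\psi$ the residual is infinite, so fix $z$ with $\pi\in\dom\psi$. For couple $j$, let $w_j$ have entry $1$ at $(s,b)$, entry $-1$ at $(s,b')$, and zeros elsewhere. The function $\psi$ is differentiable along $w_j$. Every $g\in\partial\psi(\pi)$ therefore satisfies
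\[
\langle g,w_j\rangle=g_j:=\frac1{\pi(b'\mid s)}-\frac1{\pi(b\mid s)}.
\]
Let $\widehat\varsigma_j$ be the sign of $g_j$, with ties broken arbitrarily. It is a function of the output alone. Let $\mathrm{Ham}$ be the number of indices with $\widehat\varsigma_j\ne\varsigma_j$. There are three cases.

If $\lambda_s<\Lambda/4$ at an ordinary state, then
$(c+M_\pi^\trans\lambda)_s=-(1-\gamma)\Lambda+(1-\gamma+\gamma x_s)\lambda_s\le-(1-\gamma)\Lambda/2$.
Hence $G\ge1/(4H^2)$.

If $V_{s_+}-V_{s_-}<\Rm H$, the Bellman residuals at $s_+$ and $s_-$ differ by more than $\Rm$. Hence $G\ge\Rm^2/2\ge1/(4H^2)$.

Otherwise, \eqref{eq:Qdiff} gives $\langle J(\pi,V)^\trans\lambda,w_j\rangle=-\varsigma_jy_j$ with $y_j\ge y:=\Lambda\delta(\sigma+\Rm H)/8$. The vectors $w_j/\sqrt2$ are orthonormal, so
\begin{equation}
G(z)\ge\frac12\sum_j(g_j-\varsigma_jy_j)^2\ge\frac{y^2}2\,\mathrm{Ham}.
\label{eq:ham}
\end{equation}
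Once $Dy^2/2\le1/(4H^2)$, the bound $G\ge y^2\,\mathrm{Ham}/2$ holds in all three cases.

\textbf{Step 3: the signs cannot be learned.}
Let $n$ bound the expected number of exit samples in every model of the family. For a generative model, take $n=N$. Under reset sampling, an ordinary state can be entered after an exit only through a reset. We may therefore take $n=1+(1-\gamma)\rho_{\min}SN$.

Flipping $\varsigma_j$ changes only the observations of couple $j$. Each of them has divergence at most
\[
\delta\log\frac{1+\delta}{1-\delta}+2\delta^2\le6\delta^2 .
\]
If $n_j$ counts these observations, the total variation between the two transcripts is at most $(3\delta^2\E_\varsigma n_j)^{1/2}$. By Jensen's inequality, its average over $j$ and uniform $\varsigma$ is at most $(3\delta^2n/D)^{1/2}$. Choose $\delta^2=D/(12n)$, which meets all the smallness requirements for large $N$. The average total variation is then at most $1/2$, so $\mathrm{Ham}$ has average expectation at least $D/4$. By Step 2, some $\varsigma$ satisfies
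\[
\E G(\widehat z)\ge\frac{Dy^2}8=\frac{D^2\Lambda^2(\sigma+\Rm H)^2}{6144\,n}.
\]
For a generative model, $D^2/n\ge d\tau/(144N)$. Under reset sampling, $\tau\le6|\cA|H/\rho_{\min}$, and $n\le2\rho_{\min}SN/H$ for large $N$. Thus $D^2/n\ge d\tau/(1728N)$. This proves the claim in both models.
\end{proof}

\paragraph{Role.}
The barrier keeps the exit probabilities in the interior, where a normal cone cannot absorb the action-value error. It also keeps the occupancy of each ordinary state of order $\Lambda$.

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The lower bound is Theorem~\ref{thm:lower}(b). For the upper bound, take $\kappa=\sqrt SH$, $L_M=\gamma\sqrt{|\cA|}$, and $V^0=\lambda^0=0$. By \eqref{eq:Lambda}, $\|c\|\le\sqrt S\Lambda$, and the proofs of Lemmas~\ref{lem:dissipation}--\ref{lem:transfer} use only an upper bound on $\|c\|$ in their constants. One choice of $\beta,\eta_\pi,\eta_V$ satisfying \eqref{M1} with this bound therefore gives constants that are uniform over the class.

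Collect $N$ samples with uniform actions or cyclic queries. Then perform $N^2$ steps with the model $\theta_N$, and return one of the resulting points uniformly at random. By Lemma~\ref{lem:descent} and \eqref{eq:compare}, the average of $\|\Delta z\|^2$ over these steps is at most $CN^{-2}+C\one\{p_N>c_2\}$. Lemmas~\ref{lem:moments} and~\ref{lem:transfer} give $\mathfrak R_N\le B/N+CN^{-3/2}$, which is at most $2B/N$ for large $N$.
\end{proof}

\section{From KKT Residuals to Last-Iterate Policy Guarantees}
\label{app:performance}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $\bar z=(\pi,V^\pi,\lambda^\pi)$. The last two components of $F(z)$ are $M_\pi^\trans(\lambda-\lambda^\pi)$ and $M_\pi(V-V^\pi)$, so
\begin{equation}
\|z-\bar z\|\le\kappa\sqrt{G(z)}.
\label{eq:track}
\end{equation}
Since $F$ is Lipschitz on $Z$, we get $\sqrt{G(\bar z)}\le C\sqrt{G(z)}$.

Write $Q^\pi=Q_{V^\pi}$. Let $w\ge0$ be the largest value of $Q^\pi(s,b)-Q^\pi(s,a)$ over all $s,a,b$ with $\pi(a\mid s)>0$. If $w>0$, take a maximizing triple, and let $\xi$ be the direction that moves unit mass from $(s,a)$ to $(s,b)$. This direction is feasible, so $\langle g,\xi\rangle\le0$ for every $g$ in the normal cone $\partial\psi(\pi)$. Since $\lambda_s^\pi\ge\mu(s)$, it follows that
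$\langle g+J(\pi,V^\pi)^\trans\lambda^\pi,\xi\rangle\le-\mu_{\min}w$.
Thus $w\le\sqrt{2G(\bar z)}/\mu_{\min}\le C\sqrt{G(z)}$.

At every state, $\max_bQ^\pi(s,b)-V^\pi(s)\le w$. Contraction of the Bellman optimality operator gives $\|V^\star-V^\pi\|_\infty\le Hw$, which proves the first claim.

If $\pi$ is not optimal, it puts positive mass on some $(s,a)$ with $Q^\star(s,a)\le V^\star(s)-\Delta_\star$. Compare $a$ with an optimal action, using $0\le Q^\star-Q^\pi\le\gamma Hw$. This gives $w\ge\Delta_\star-\gamma Hw$, that is, $\Delta_\star\le Hw$. The second claim follows. Multiplying the first two claims gives the third.
\end{proof}

\paragraph{Role.}
The lemma gives a global error bound, which turns descent of the potential into a contraction.

\begin{proof}[Proof of Theorem~\ref{thm:last}]
Put $\delta_k=\Phi_{\theta^\star}(z^k)+\mu^\trans V^\star$ and $G_k=G(z^k)$. Both are bounded by $C$, because $0\in\partial\psi(\pi)$ on $\Pi$. By \eqref{eq:reduced}, $\delta_k-\Gap(\pi^k)$ is a nonnegative quadratic form in the true tracking errors. With \eqref{eq:track}, this gives
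\begin{equation}
\Gap(\pi^k)\le\delta_k\le\Gap(\pi^k)+CG_k .
\label{eq:sandwich}
\end{equation}
The mixed derivatives of $h$ are bounded, so $\Phi_{\theta^\star}-\Phi_{\theta_t}$ is $Ce_t$-Lipschitz on $Z$. Also $\one\{p_t>c_2\}\le e_t^2/c_2^2$. Lemma~\ref{lem:descent} and Young's inequality give
\[
\delta_{k+1}\le\delta_k-\frac{c_1}2\|z^{k+1}-z^k\|^2+Ce_{N_k}^2 .
\]
Lemma~\ref{lem:transfer} gives $G_{k+1}\le C\|z^{k+1}-z^k\|^2+Ce_{N_k}^2$. Taking expectations and using Lemma~\ref{lem:moments}(c), we obtain
\begin{equation}
\E\delta_{k+1}+c_3\E G_{k+1}\le\E\delta_k+\frac C{(k+1)m}.
\label{eq:recursion}
\end{equation}

\textbf{Part (a).}
By \eqref{eq:sandwich} and Lemma~\ref{lem:gap}, $\delta_k\le C'G_k$ with $C'=C(1+1/\Delta_\star)$. Put $f_k=\E\delta_k+c_3\E G_k$ and $q_\star=C'/(C'+c_3)$. Then $\E\delta_k\le q_\star f_k$, so \eqref{eq:recursion} yields
\[
f_T\le q_\star^Tf_0+\frac Cm\sum_{j=1}^T\frac{q_\star^{T-j}}j\le q_\star^Tf_0+\frac C{(1-q_\star)^2mT}.
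\]
The last step uses $T/j\le1+T-j$ for $1\le j\le T$. This bounds $\E G_T$ and $\E\Gap(\pi^T)$. Lemma~\ref{lem:gap} and Markov's inequality give $\Prob(\pi^T\text{ is not optimal})\le C\,\E G_T/\Delta_\star^2$.

\textbf{Part (b).}
Since $G_k$ is bounded, \eqref{eq:sandwich} and the first claim of Lemma~\ref{lem:gap} give $\delta_k^2\le CG_k$. Put $x_k=\E\delta_k$ and $y_k=k^{-1}+(km)^{-1/2}$. By Jensen's inequality and \eqref{eq:recursion},
\[
x_{k+1}+c_4x_{k+1}^2\le x_k+Cy_{k+1}^2 .
\]
For $k\ge1$ we have $y_k\le(1+1/k)y_{k+1}\le y_{k+1}+2y_{k+1}^2$. Choose a constant $D\ge x_1$ with $c_4D^2\ge2D+C$. Then $x_1\le Dy_1$. If $x_k\le Dy_k$, then
\[
x_{k+1}+c_4x_{k+1}^2\le Dy_{k+1}+c_4(Dy_{k+1})^2,
\]
and hence $x_{k+1}\le Dy_{k+1}$. Induction gives $\E\Gap(\pi^T)\le Dy_T$.

\textbf{Part (c).}
By Theorem~\ref{thm:as}, $G_k\to0$ almost surely. By Lemma~\ref{lem:gap}, $G_k$ is bounded away from zero whenever $\pi^k$ is not optimal. Hence only finitely many iterates are not optimal.
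\end{proof}

\end{document}
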